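\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cR}{\mathcal R}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The storage cost of robust familiarity memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A face can feel familiar although it never looks exactly as it did before. We ask how much a memory of any design must store to make this judgement. There are $M$ independent patterns, each made of $N$ i.i.d.\ symbols from a fixed finite alphabet. Probes pass through fixed memoryless noise with maximal correlation $\rho\in(0,1)$, and the error rates are fixed. We show that the least information needed per pattern rises with the load in steps. For each fixed integer $p\ge1$ and $N^{p-1}+\log N\ll M\ll N^p$, we find its exact limit as $N\to\infty$. The limit depends on the patterns and the noise only through $\rho^p$. At sensitivity $d$, with equal miss and false alarm rates, it lies between $(\rho^{-2p}-1)d^2/2$ and $\rho^{-2p}d^2/2$ nats. It is attained by thresholding the energy of a network with $p$-neuron interactions, trained in one pass by a gated Hebbian rule whose parameters may be drawn at random beforehand. Conversely, every memory that attains the limit makes asymptotically the same decisions as an energy threshold of order $p$.

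Abbreviations: SNR, Signal-to-Noise Ratio; FamE, discrimination by an energy threshold; VC, Vapnik--Chervonenkis.
\end{abstract}

\section*{Introduction}

People can recognize thousands of pictures after seeing each of them once (Standing, 1973). Dual-process theories separate this sense of familiarity from the recollection of details (Yonelinas, 2002), and network models suggest that it is much the cheaper of the two. A Hopfield network of $N$ neurons can recall only of order $N$ patterns, yet its energy distinguishes of order $N^2$ old patterns from new ones (Hopfield, 1982; Bogacz and Brown, 2003).

Cortes, Greve, Barrett and van Rossum (2007) compared the energy with its time derivative and examined how both respond to noise. They explained the large capacity by the observation that familiarity calls for only about one bit per pattern. Greve et al.\ (2009) showed that the covariance rule gives the best SNR among local linear learning rules, and Sacramento and Wichert (2012) studied binary synapses. These works compare particular rules and readouts. They leave open what robust familiarity must cost, and whether the energy has any special status among all possible mechanisms.

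For exact probes the cost is known. If the stored items are a vanishing fraction of all possible items, the cost per item depends only on the error rates, and hashing attains it (Carter et al., 1978; Guo and Li, 2026). Such a hash does not survive a single flipped bit. Filters that tolerate flips were introduced by Kirsch and Mitzenmacher (2006), and Goswami et al.\ (2017) bounded their size for worst-case data without false negatives. Other related work treats the identification of an entry in an exponentially large database (Tuncel, 2009), and the communication needed to detect correlation with a single vector (Hadar et al., 2019). To our knowledge, the cost of recognizing noisy probes among polynomially many random patterns has not been determined.

In this paper we determine it for loads between consecutive powers of $N$, with no restriction on learning or readout. The cost per pattern is constant between two powers, and is multiplied by at least $\rho^{-2}$ as the load passes each power. We also identify the optimal decision rules. They are all energy thresholds, and for $N\ll M\ll N^2$ the energy is pairwise, as in the Hopfield model.

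\section*{Familiarity discriminators and their cost}

Fix a pair of random variables $(x_1,y_1)$ on finite alphabets $\Omega$ and $\Omega'$, with every letter of positive probability. They are the states of one neuron at learning and at test. Their \emph{maximal correlation} is
\[
\rho=\max\E[u(x_1)v(y_1)],
\]
taken over functions $u,v$ of mean zero and variance one. We assume $0<\rho<1$. A pattern $x$ and its noisy copy $y$ consist of $N$ independent copies of this pair.

The main example has unbiased $\pm1$ neurons, each flipped with probability $(1-\rho)/2$. For instance, loading a stimulus by one Glauber update in the external field $x$, at inverse temperature $\beta$, gives $\rho=\tanh\beta$. The setting also includes erased inputs and biased patterns with a fixed coding level.

Let $X=(x^1,\dots,x^M)$ be independent patterns. A \emph{memory} consists of a state $W$, produced from $X$ by any randomized procedure, and a readout $f_W:\Omega'^N\to[0,1]$, which gives the probability of answering ``old''. An old probe is a fresh noisy copy $y^\mu$ of $x^\mu$, with $\mu$ uniform. A new probe $y$ has the same marginal law but is independent of $(X,W)$. The hit rate is $\E f_W(y^\mu)$ and the false alarm rate is $\E f_W(y)$.

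The \emph{cost} of the memory is the mutual information per pattern, $I(X;W)/M$, in nats. It is at most $H(W)/M$ for discrete $W$, and it also makes sense for noisy analog synapses. Shared randomness can be included in $W$ for free. For $0<a<h<1$, let $R_{N,M}(a,h)$ be the infimum of the cost over memories with false alarm rate at most $a$ and hit rate at least $h$.

A \emph{polynomial of degree at most $j$} is a sum of functions that each depend on at most $j$ sites. It is \emph{homogeneous of degree $j$} if it is a sum of products of mean-zero functions at $j$ distinct sites. A \emph{FamE discriminator of order $p$} is a rule $\one\{Q(y)>t\}$ with $Q$ homogeneous of degree $p$, possibly zero. In the main example, with $p=2$, the function $-Q(y)=-\sum_{i<j}w_{ij}y_iy_j$ is the Hopfield energy.

\section*{Robustness of familiarity discrimination}

Let $Z$ be a standard Gaussian variable, with law $\gamma$ and distribution function $\Phi$. For $0<r<1$ and $\lambda,\kappa\ge0$, define
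\begin{align}
q_t(z)&=\Phi\Big(\frac{rz-t}{\sqrt{1-r^2}}\Big),\nonumber\\
\Psi_r(\lambda,\kappa)&=\max_{t\in[-\infty,\infty]}\big\{\log\E e^{\lambda q_t(Z)}-\kappa\Phi(-t)\big\},\label{psi}\\
\cR_r(a,h)&=\sup_{\lambda,\kappa\ge0}\big\{\lambda h-\kappa a-\Psi_r(\lambda,\kappa)\big\}.\label{rate}
\end{align}
We fix an integer $p\ge1$, let $N,M\to\infty$, and consider two conditions on the load:
\[
\text{(A)}\quad \frac{M}{N^{p-1}+\log N}\to\infty,
\qquad\qquad
\text{(B)}\quad \frac{M}{N^p}\to0 .
\]

\begin{theorem}\label{main}
Fix $0<a<h<1$. Under \textup{(A)}, $\liminf R_{N,M}(a,h)\ge\cR_{\rho^p}(a,h)$. Under \textup{(B)}, $\limsup R_{N,M}(a,h)\le\cR_{\rho^p}(a,h)$. Thus, under both conditions,
\[
R_{N,M}(a,h)\longrightarrow\cR_{\rho^p}(a,h).
\]
The same holds if $W$ must be finite-valued and the cost is $H(W)/M$.
\end{theorem}

\begin{theorem}\label{rigid}
Assume \textup{(A)} and \textup{(B)}, and fix $0<a<h<1$. Take any memories with false alarm rate at most $a+o(1)$, hit rate at least $h-o(1)$, and cost $\cR_{\rho^p}(a,h)+o(1)$. Then there are homogeneous polynomials $Q_W$ of degree $p$ and thresholds $t_W$ such that
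\[
\E\big|f_W(y)-\one\{Q_W(y)>t_W\}\big|\longrightarrow0,
\]
both when $y$ is a new probe and when it is an old probe.
\end{theorem}

The limit has simple bounds. By \emph{sensitivity} $d$ we mean the rates $a=\Phi(-d/2)$ and $h=\Phi(d/2)$. These are the rates of a midpoint threshold between two Gaussians of equal variance and SNR $d$.

\begin{proposition}\label{bounds}
The function $\cR_r$ is finite, convex and continuous on $(0,1)^2$. For $a<h$ it is positive, and the supremum in \eqref{rate} is attained with $\lambda>0$. Moreover $\cR_{\rho r}\ge\rho^{-2}\cR_r$, and at sensitivity $d>0$,
\begin{equation}\label{sandwich}
(r^{-2}-1)\frac{d^2}{2}\ \le\ \cR_r\ \le\ r^{-2}\frac{d^2}{2}.
\end{equation}
\end{proposition}

For example, let a quarter of the bits be flipped, and take $d=1$, the criterion used by Cortes et al. The first three steps then lie in $[1.5,2]$, $[7.5,8]$ and $[31.5,32]$ nats per pattern.

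\begin{proof}
By the Gibbs variational principle,
\begin{equation}\label{primal}
\Psi_r(\lambda,\kappa)=\max_{t,P}\Big\{\lambda\int q_t\,dP-\kappa\Phi(-t)-\KL(P\|\gamma)\Big\},
\end{equation}
where $P$ ranges over laws on $\R$. Choose $t=-\Phi^{-1}(a)$ and $P=\mathcal N(m,1)$ with $rm=\Phi^{-1}(h)-\Phi^{-1}(a)$. This gives $\cR_r(a,h)\le m^2/2$, which proves finiteness and the upper bound in \eqref{sandwich}. As $\cR_r$ is the convex conjugate of a closed convex function, it is continuous and has a subgradient at each point of $(0,1)^2$, and this subgradient supplies a maximizer in \eqref{rate}.

The transport inequality of Talagrand (1996) couples $Z_1\sim P$ with $Z$ so that $\E(Z_1-Z)^2\le2\KL(P\|\gamma)$. We also have
\[
q_t(Z_1)-q_t(Z)\le2\Phi\Big(\frac{r|Z_1-Z|}{2\sqrt{1-r^2}}\Big)-1,
\]
and the right side is concave in $|Z_1-Z|$. Since $\E q_t(Z)=\Phi(-t)$, Jensen's inequality gives
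\[
\KL(P\|\gamma)\ge\Gamma\Big(\int q_t\,dP-\Phi(-t)\Big),\qquad
\Gamma(w)=2(r^{-2}-1)\Big[\Phi^{-1}\Big(\frac{1+w_+}{2}\Big)\Big]^2 .
\]
The function $\Gamma$ is convex. Taking $\lambda=\kappa=\Gamma'(h-a)$ therefore yields $\cR_r(a,h)\ge\Gamma(h-a)>0$, which includes the lower bound in \eqref{sandwich}. A maximizer has $\lambda>0$ because $\Psi_r(0,\kappa)=0$.

Finally, let $P'$ be the law of $\rho Z_1+\sqrt{1-\rho^2}Z$, now with $Z_1\sim P$ independent of $Z$. The Gaussian logarithmic Sobolev inequality (Gross, 1975) implies $\KL(P'\|\gamma)\le\rho^2\KL(P\|\gamma)$. The integral in \eqref{primal} for $(\rho r,P)$ equals that for $(r,P')$. Hence $\Psi_{\rho r}(\lambda,\kappa)\le\rho^{-2}\Psi_r(\rho^2\lambda,\rho^2\kappa)$, and so $\cR_{\rho r}\ge\rho^{-2}\cR_r$.
\end{proof}

From now on $r=\rho^p$ and $s=\sqrt{1-r^2}$.

\section*{Dynamics of learning}

We now describe the networks that attain the limit. Let $u,v$ attain the maximal correlation, put $D=\binom Np$, and define vectors in $\R^D$ by
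\[
\varphi(x)=D^{-1/2}\Big(\prod_{i\in S}u(x_i)\Big)_{|S|=p},\qquad
\chi(y)=D^{-1/2}\Big(\prod_{i\in S}v(y_i)\Big)_{|S|=p}.
\]
Both have mean zero, covariance $\mathrm{Id}/D$ and uniformly bounded length. For a pattern and its noisy copy, the law of large numbers for $U$-statistics gives
\begin{equation}\label{lln}
|\varphi(x)|^2\to1,\qquad|\chi(y)|^2\to1,\qquad\ip{\varphi(x)}{\chi(y)}\to r
\end{equation}
in probability. Write $\varphi_\mu=\varphi(x^\mu)$. Let $\iota_\mu$ indicate the event $\big||\varphi_\mu|^2-1\big|\le\epsilon_N$, where $\epsilon_N\to0$ so slowly that $\Prob(\iota_\mu=1)\to1$. In the main example $\iota_\mu=1$ always.

A \emph{gate} is a continuously differentiable function $c$ with $c$ and $c'$ bounded and $\inf c'>-1$. Start from weights $J^0\sim\mathcal N(0,\mathrm{Id}_D)$ and present each pattern once:
\begin{equation}\label{rule}
z_\mu=\ip{J^{\mu-1}}{\varphi_\mu},\qquad J^\mu=J^{\mu-1}+\iota_\mu\,c(z_\mu)\,\varphi_\mu .
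\end{equation}
This is Hebbian learning with a rate set by the network's current familiarity signal. At test, the network answers ``old'' when $\ip{J^M}{\chi(y)}>t$.

\begin{proposition}\label{learn}
Assume \textup{(B)}, fix a gate $c$, and let $P$ be the law of $Z+c(Z)$. The false alarm rate tends to $\Phi(-t)$ and the hit rate to $\int q_t\,dP$. For large $N$, the law of $J^M$ given $X$ has a density $L_X$ relative to $\mathcal N(0,\mathrm{Id}_D)$, and
\begin{equation}\label{density}
M^{-1}\log L_X(J^M)\longrightarrow\KL(P\|\gamma)\quad\text{in }L^1 .
\end{equation}
In particular, $I(X;J^M)/M\le\KL(P\|\gamma)+o(1)$.
\end{proposition}

\begin{proof}
Let $C=\sup|c|$. Use the filtration generated by $J^0$ and the successive pairs $(x^\mu,y^\mu)$, and split each increment into its conditional mean and a martingale difference:
\[
J^\mu-J^{\mu-1}=D^{-1/2}b_\mu+m_\mu .
\]
Bessel's inequality gives $|b_\mu|\le C$. The conditional covariance of $m_\mu$ is at most $C^2\,\mathrm{Id}/D$. Hence, uniformly in $\mu\le M$,
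\[
\E|J^\mu-J^0|^2\le2C^2(M^2/D+M)=o(D).
\]
The inner product of $J^\mu-J^0$ with an independent vector $\varphi$ or $\chi$ thus tends to zero in $L^2$. It follows that the score of a new probe tends in law to $\gamma$. It also follows that $z_\mu-\ip{J^0}{\varphi_\mu}\to0$ in $L^2$, uniformly in $\mu$.

For an old probe put $\chi_\mu=\chi(y^\mu)$. Its score is
\[
\ip{J^0}{\chi_\mu}+\ip{J^{\mu-1}-J^0}{\chi_\mu}+\iota_\mu c(z_\mu)\ip{\varphi_\mu}{\chi_\mu}
+\sum_{\nu>\mu}\ip{m_\nu}{\chi_\mu}+\frac1D\sum_{\nu>\mu}\ip{b_\nu}{\sqrt D\chi_\mu}.
\]
The second term tends to zero, as just shown. The fourth has second moment at most $C^2M/D$. In the fifth, $b_\nu$ depends on the earlier patterns, so we use a uniform bound. Symmetrization and the contraction principle (Ledoux and Talagrand, 1991) give, with independent random signs $\varepsilon_\mu$,
\[
\E\sup_{|b|\le1}\frac1M\sum_\mu|\ip b{\sqrt D\chi_\mu}|
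\le1+\frac2M\E\Big|\sum_\mu\varepsilon_\mu\sqrt D\chi_\mu\Big|\le1+2\sqrt{D/M}.
\]
For uniform $\mu$, the fifth term therefore has mean absolute value at most $C(M/D+2\sqrt{M/D})\to0$. By \eqref{lln}, the pair $(\ip{J^0}{\varphi_\mu},\ip{J^0}{\chi_\mu})$ tends in law to $(Z,rZ+s\tilde Z)$, with $\tilde Z$ an independent standard Gaussian. So the score tends in law to $r(Z+c(Z))+s\tilde Z$, which gives the hit rate.

Given $X$, and for large $N$, each step of \eqref{rule} is a diffeomorphism of $\R^D$ that moves points along $\varphi_\mu$. Its Jacobian $1+\iota_\mu|\varphi_\mu|^2c'(z_\mu)$ is bounded away from zero. Changing variables gives
\[
\log L_X(J^M)=\sum_{\mu:\,\iota_\mu=1}\Big[z_\mu c(z_\mu)+\tfrac12|\varphi_\mu|^2c(z_\mu)^2-\log\big(1+|\varphi_\mu|^2c'(z_\mu)\big)\Big].
\]
The function $k(z)=zc(z)+c(z)^2/2-\log(1+c'(z))$ is continuous and grows at most linearly. The contribution of pattern $\mu$ thus differs from $k(\ip{J^0}{\varphi_\mu})$ by $o(1)$ in $L^1$, uniformly in $\mu$. The latter variables are exchangeable, with bounded variance. Their covariances tend to zero, by \eqref{lln} and $\E\ip{\varphi_1}{\varphi_2}^2=1/D$. Their average therefore tends to $\E k(Z)$, which equals $\KL(P\|\gamma)$ by the same change of variables in one dimension. Lastly, $I(X;J^M)\le\E\log L_X(J^M)$.
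\end{proof}

The constant gate $c=d/r$ gives the ordinary Hebb rule with Gaussian noise on the synapses. With $t=d/2$ it reaches sensitivity $d$ at limiting cost at most $d^2/(2r^2)$. Under (A) and (B), Theorem~\ref{main} and \eqref{sandwich} show that no memory improves on this by more than $d^2/2$ nats per pattern.

\section*{Minimum storage cost}

\subsection*{Storage cost of FamE}

Here we assume (B) and prove the upper bound in Theorem~\ref{main}.

\emph{The optimal gate.} Fix $\lambda,\kappa\ge0$ and let $(t,P)$ attain \eqref{primal}. The density $w=dP/d\gamma$ is proportional to $e^{\lambda q_t}$, so it is continuous with values in $[e^{-\lambda},e^\lambda]$. Let $g$ be the increasing map that carries $\gamma$ to $P$, and put $c(z)=g(z)-z$.

The ratios $\Phi(z)/\Phi(g(z))$ and $\Phi(-z)/\Phi(-g(z))$ lie in $[e^{-\lambda},e^\lambda]$. Since $\Phi(-z)\sim\Phi'(z)/z$ as $z\to\infty$, the function $c$ is bounded, and $\Phi'(z)/\Phi'(g(z))$ is bounded above and away from zero. The same then holds for
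\[
g'(z)=\frac{\Phi'(z)}{w(g(z))\,\Phi'(g(z))},
\]
so $c$ is a gate. By Proposition~\ref{learn}, the network's rates $a_N,h_N$ satisfy
\begin{equation}\label{attain}
\liminf\,(\lambda h_N-\kappa a_N-\text{cost})\ge\Psi_r(\lambda,\kappa).
\end{equation}

\emph{Finitely many states.} We use rejection sampling, a standard way of converting information into bits (Harsha et al., 2010). Fix $\epsilon>0$ and put $n_0=\exp\{M(\KL(P\|\gamma)+\epsilon)\}$. Draw a list of $\lceil n_0e^{\epsilon M}\rceil$ independent standard Gaussian vectors in $\R^D$. Scan the list, accepting an entry $J$ with probability $n_0^{-1}L_X(J)\one\{L_X(J)\le n_0\}$. Store the index of the first accepted entry, or the index $1$ if there is none.

Let $\pi_X=\Prob(L_X(J^M)\le n_0\mid X)$. By \eqref{density}, $\pi_X\to1$ in probability. Each trial succeeds with probability $\pi_X/n_0$, and an accepted entry has the law of $J^M$ given $X$ and $L_X(J^M)\le n_0$. Hence the joint law of $X$ and the selected vector is within $o(1)$ in total variation of that of $(X,J^M)$. Fix a list for which $\lambda h_N-\kappa a_N$ is at least its average over lists. Letting $\epsilon$ decrease slowly gives \eqref{attain} with cost $H(W)/M$.

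\emph{Prescribed error rates.} For either notion of cost, allow a random choice among these networks before learning, and record the choice in $W$. Let $\mathcal K\subset\R^3$ consist of the triples $(a,h,R)$ for which some such sequence has $\limsup a_N\le a$, $\liminf h_N\ge h$ and $\limsup(\text{cost})\le R$. This set is closed, by a diagonal argument. It is convex, since recording a coin toss adds at most $(\log2)/M$ to the cost.

Thus $\mathcal K$ is the epigraph of a nonnegative closed convex function $R^*(a,h)$, which is nonincreasing in $a$ and nondecreasing in $h$. The conjugate $\sup_{\mathcal K}(\lambda h-\kappa a-R)$ is infinite unless $\lambda,\kappa\ge0$, and otherwise is at least $\Psi_r(\lambda,\kappa)$ by \eqref{attain}. The Fenchel--Moreau theorem gives $R^*\le\cR_r$. Apply this at $(a-\epsilon,h+\epsilon)$ and use the continuity of $\cR_r$. \qed

\subsection*{Storage cost of an arbitrary discriminator}

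Under (A), features of degree below $p$ have too few parameters to distinguish the stored patterns from random ones. The next proposition says that, once we condition on a bounded number of such features, every readout obeys the Gaussian bound for correlation $\rho^p$.

Write $Tf(x)=\E[f(y)\mid x]$. A \emph{$K$-partition} of $\Omega^N$ is one generated by at most $K$ coordinates and at most $K$ events $\{Q>0\}$ with $\deg Q\le p-1$. Let $\Delta(f)$ be the $L^2$ distance from $f$ to the nearest FamE discriminator of order $p$, under the law of a new probe.

\begin{proposition}\label{partition}
Fix $p$, $\lambda>0$, $\kappa\ge0$ and $\epsilon>0$. There is $\delta>0$ such that for every $\eta>0$ there is $K$ with the following property. For every $N$ and every $f:\Omega'^N\to[0,1]$, some $K$-partition $\mathcal P$ satisfies
\begin{equation}\label{key}
\E\log\E\big[e^{\lambda Tf}\,\big|\,\mathcal P\big]-\kappa\E f\ \le\ \Psi_r(\lambda,\kappa)+\eta-\delta\,\one\{\Delta(f)>\epsilon\}.
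\end{equation}
\end{proposition}

The proof is in the appendices. We use it now to finish both theorems.

\begin{proof}[Proof of the lower bound in Theorem~\ref{main}]
Take any memory, with rates $a_N,h_N$. Let $\mathcal P_W$ be the first $K$-partition, in some fixed order, that satisfies \eqref{key} for $f_W$. With $W$ held fixed, put
\[
\psi_W=\log\E_x[e^{\lambda Tf_W}\mid\mathcal P_W],
\]
where $\E_x$ averages over a fresh pattern. Then $0\le\psi_W\le\lambda$ and $\E_xe^{\lambda Tf_W-\psi_W}=1$. The Gibbs variational principle gives
\[
\E\big[\lambda Tf_W(x^\mu)-\psi_W(x^\mu)\big]\le I(x^\mu;W).
\]
The patterns are independent, so $\sum_\mu I(x^\mu;W)\le I(X;W)$. Therefore
\begin{equation}\label{dv}
\lambda h_N-\E\frac1M\sum_\mu\psi_W(x^\mu)\le\frac{I(X;W)}M .
\end{equation}

Coordinate events form a class of VC dimension $O(\log N)$. The events $\{Q>0\}$ with $\deg Q\le p-1$ form a class of VC dimension $O(N^{p-1})$. A cell of a $K$-partition is an intersection of at most $2K$ such events or their complements, so the class of all cells has VC dimension $O_K(N^{p-1}+\log N)$. For a class of VC dimension $V$, the largest difference between empirical and true probabilities has mean $O(\sqrt{V/M})$ (Vershynin, 2018, Section 8.3).

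A $K$-partition has at most $(2|\Omega|)^K$ cells, and $\psi_W$ is constant on each. Under (A), the empirical average in \eqref{dv} thus differs from $\E_x\psi_W$ by $o(1)$ in $L^1$, however $W$ depends on $X$. Combine this with \eqref{key}, let $N\to\infty$, and then let $\eta\to0$. We obtain
\begin{equation}\label{converse}
\limsup\Big\{\lambda h_N-\kappa a_N-\frac{I(X;W)}M+\delta\,\Prob\big(\Delta(f_W)>\epsilon\big)\Big\}\le\Psi_r(\lambda,\kappa).
\end{equation}
Drop the last term on the left and optimize over $\lambda>0$ and $\kappa\ge0$. The bound for entropy follows from $H(W)\ge I(X;W)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{rigid}]
Let $(\lambda,\kappa)$ attain \eqref{rate}, with $\lambda>0$. Then \eqref{converse} forces $\Prob(\Delta(f_W)>\epsilon)\to0$ for every $\epsilon>0$. Choose a nearest FamE discriminator and put $e_W=|f_W-\one\{Q_W>t_W\}|$. We have $\E e_W(y)\to0$ for a new probe $y$.

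For old probes, apply the variational principle to $b\,Te_W$, with $b>0$, and use $e^{bw}\le1+e^bw$ for $w\in[0,1]$. This gives
\[
\frac bM\sum_\mu\E e_W(y^\mu)\le\frac{I(X;W)}M+e^b\,\E e_W(y).
\]
The cost is bounded. Let $N\to\infty$ and then $b\to\infty$.
\end{proof}

\section*{Discussion}

In models of familiarity the energy readout is usually an assumption. Theorem~\ref{rigid} derives it, for independent random patterns, from tolerance of noise and economy of storage. The order of the energy is fixed by the load. Lower orders have too few parameters to carry the memories, while higher orders lose more of the signal to noise. The comparison includes the slope discriminator of Cortes et al., read at any time and temperature, since any dynamics that follows the probe is part of $f_W$.

The results also mark the range in which familiarity needs only a few bits per pattern. At fixed noise and fixed rates $0<a<h<1$, the cost stays bounded when $M$ is at most a power of $N$. If $\log M/\log N\to\infty$, then (A) holds for every $p$ and the cost diverges. A memory with $n$ nats of storage, where $N\ll n\ll N^2$, holds at best $(1+o(1))\,n/\cR_{\rho^2}(a,h)$ patterns. For weak cues at sensitivity $d$, this is close to $2\rho^4n/d^2$.

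Some questions remain. When $M$ is proportional to $N^p$, we only place the cost between the two neighbouring steps. Proposition~\ref{partition} is proved by compactness and gives no rate of convergence. The rule \eqref{rule} is explicit and meets the information bound, but the compression of its weights to finitely many states is not efficient. Correlated patterns are not covered.

\subsection*{Appendix A: The Gaussian inequality}

For a function on standard Gaussian space $\R^m$, let $U_\sigma F(z)=\E F(\sigma z+\sqrt{1-\sigma^2}\,\mathbf Z)$, with $\mathbf Z$ a standard Gaussian vector. Fix $\lambda>0$ and $\kappa\ge0$, and write $\Psi=\Psi_r(\lambda,\kappa)$. For measurable $F:\R^m\to[0,1]$ put
\[
\Lambda(F)=\log\E e^{\lambda U_rF}-\kappa\E F .
\]
We count $\emptyset$ and $\R^m$ as half-spaces. Part (i) below is a case of a theorem of Borell (1985), and part (ii) is a qualitative stability statement of the kind proved by Mossel and Neeman (2015). We give a proof based on the gradient bound of Bakry and Ledoux (1996).

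\begin{lemma}\label{borell}
\textup{(i)} $\Lambda(F)\le\Psi$. \textup{(ii)} For every $\tau>0$ there is $\delta_1>0$, independent of $m$, such that $\Lambda(F)\ge\Psi-\delta_1$ implies $\|F-\one_H\|_2\le\tau$ for some half-space $H$.
\end{lemma}

\begin{proof}
Write $\E F=\Phi(-t)$. We may assume that $t$ is finite. Put $\ell=\Phi^{-1}(U_rF)$. For a unit vector $e$,
\[
\partial_eU_rF(z)=\frac rs\,\E\big[F(rz+s\mathbf Z)\,e\cdot\mathbf Z\big]\le\frac rs\,\Phi'(\ell(z)),
\]
because a half-space maximizes the correlation with $e\cdot\mathbf Z$ among $[0,1]$-valued functions of given mean. Thus $|\nabla\ell|\le r/s$.

Let $\ell^*(z)=\inf\{w:\Prob(\ell\le w)\ge\Phi(z)\}$ for $z\in\R$, so that $\ell^*(Z)$ has the law of $\ell$. By Gaussian isoperimetry, the $w$-neighbourhood of a set of measure $\Phi(z)$ has measure at least $\Phi(z+w)$. Hence the nondecreasing function $\ell^*$ is $(r/s)$-Lipschitz.

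Put $k=\Phi\circ\ell^*$. The function $(rz-t)/s-\ell^*(z)$ is nondecreasing, and $\E k=\E q_t$. So there is $z_0$ with $q_t\le k$ to its left and $q_t\ge k$ to its right. Consequently
\[
\E\,e^{\lambda k}(q_t-k)=\E\,(e^{\lambda k}-e^{\lambda k(z_0)})(q_t-k)\ge0 .
\]
Taylor's formula now gives
\begin{equation}\label{gap}
\E e^{\lambda q_t}-\E e^{\lambda U_rF}\ge\tfrac12\lambda^2\,\E(q_t-k)^2,
\end{equation}
which proves (i).

For (ii), take functions $F_n$, in any dimensions, with $\Lambda(F_n)\to\Psi$. It suffices to show that a subsequence approaches half-spaces, so assume $t_n\to t$. If $t$ is infinite, then $F_n$ approaches $0$ or $1$.

Otherwise \eqref{gap} gives $k_n\to q_t$ in $L^2$. Hence $\ell_n^*\to(rz-t)/s$ in probability, and also in $L^2$ by the Lipschitz bound. In particular $\operatorname{Var}\ell_n\to r^2/s^2$. The part of the Hermite expansion of $\ell_n$ of degree at least two has squared norm at most $\E|\nabla\ell_n|^2-\operatorname{Var}\ell_n$, which tends to zero. So there are unit vectors $e_n$ with $\|U_rF_n-q_t(e_n\cdot z)\|_2\to0$.

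Let $H_n=\{e_n\cdot z>t\}$. We have shown that $U_r(\one_{H_n}-F_n)\to0$ in $L^2$. Pairing this with $1$ and with $e_n\cdot z$ gives
\[
\E\big[|\one_{H_n}-F_n|\,|e_n\cdot\mathbf Z-t|\big]=\E\big[(\one_{H_n}-F_n)(e_n\cdot\mathbf Z-t)\big]\to0 .
\]
Since $\Prob(|e_n\cdot\mathbf Z-t|\le w)\le w$, we conclude that $\|F_n-\one_{H_n}\|_2\to0$.
\end{proof}

\subsection*{Appendix B: Gaussian limits of polynomials}

The two lemmas here are versions of known results. The first belongs to the central limit theory of de Jong (1990) and Nualart and Peccati (2005). The second follows the decomposition idea of De and Servedio (2014) and Herry, Malicet and Poly (2024). We prove the forms we need, which keep track of degrees and of the noise.

All objects below are sequences indexed by $n$, on $N=N_n$ sites. Limits are taken along a fixed nonprincipal ultrafilter, so bounded sequences of numbers and tight sequences of laws always converge. Numbers of terms and of generators do not depend on $n$.

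A \emph{tensor} of order $j$ is an array $A(i_1,\dots,i_j)$ that vanishes when two indices coincide and whose Euclidean norm is bounded in $n$. For $j=1$ it is \emph{regular} if $\max_i|A(i)|\to0$. For $j\ge2$ it is regular if every matrix obtained by splitting its $j$ positions into two nonempty sets has operator norm tending to zero. In both cases, the slices obtained by fixing one index have norm tending uniformly to zero.

Let $\omega_i$ be i.i.d.\ with a fixed law on a finite set. A \emph{form} is a polynomial
\[
\sum_{i_1,\dots,i_j}A(i_1,\dots,i_j)\,g_1(\omega_{i_1})\cdots g_j(\omega_{i_j}),
\]
where $A$ is a tensor and $g_1,\dots,g_j$ are fixed mean-zero functions. Its $L^2$ norm is $O(\|A\|)$. A \emph{regular polynomial} is a finite sum of forms with regular tensors of the same order.

\begin{lemma}\label{clt}
Finitely many regular polynomials converge jointly, in law and in moments, to a centered Gaussian vector. In the limit they are independent of $(\omega_i)_{i\in I}$, for any set $I=I_n$ of fixed size.
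\end{lemma}

\begin{proof}
It suffices to compute the mean of a product of regular forms. Expand it by the moment--cumulant formula. This gives a finite sum over partitions of all the index positions. Each term is a constant times a sum of products of tensor entries, in which the positions in one block share one summation index. A term vanishes if a block is a singleton or contains two positions of the same tensor.

If every summation index occurs in at least two tensors, such a sum is bounded by the product of the tensors' Euclidean norms. To see this, sum over one index at a time, using Cauchy--Schwarz and $\|\cdot\|_\infty\le\|\cdot\|_2$.

Suppose a block has size at least three. Fix its index $i$ and apply this bound to the other indices. We are left with a sum over $i$ of a product of at least three slice norms. One of these is uniformly $o(1)$ and Cauchy--Schwarz controls the rest, so the term tends to zero.

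Suppose next that all blocks are pairs, and that a tensor $A$ shares some but not all of its indices with a tensor $A'$. Sum first over their shared indices. The resulting array has norm at most an operator norm of $A$ times $\|A'\|$, so this term also tends to zero.

In the remaining terms the tensors are matched in pairs that share all their indices. These terms add up to Wick's formula with the covariances of the forms, which proves the Gaussian limit. Finally, deleting the entries with an index in $I$ changes each form by $o(1)$ in $L^2$ and makes it independent of $(\omega_i)_{i\in I}$.
\end{proof}

Let $T^*$ be the adjoint of $T$, that is, conditional expectation given $y$. On one site, choose an orthonormal eigenbasis $1,v_1,v_2,\dots$ of $T^*T$. Write its eigenvalues as $1,\rho_1^2,\rho_2^2,\dots$, with $\rho_\alpha\ge0$, so that $\max_\alpha\rho_\alpha=\rho$. Products of these functions over sites form an eigenbasis on $\Omega'^N$. A \emph{generator} is either a single-site function $v_\alpha(y_{i_n})$ or a regular form in $y$ whose factors are among the $v_\alpha$.

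Let $\mathcal A_j$ be the space of sequences of polynomials in $y$ of degree at most $j$ and bounded $L^2$ norm, with seminorm $\lim\|\cdot\|_2$. Hypercontractivity on finite product spaces gives $\|Q\|_q\le C\|Q\|_2$ for such polynomials, where $C$ depends only on $q<\infty$, $j$ and the one-site law (O'Donnell, 2014, Chapter 10). Hence multiplication $\mathcal A_j\times\mathcal A_{j'}\to\mathcal A_{j+j'}$ is continuous.

\begin{lemma}\label{dense}
The polynomials in finitely many generators that belong to $\mathcal A_j$ are dense in $\mathcal A_j$.
\end{lemma}

\begin{proof}
We use induction on $j$, the case $j=0$ being clear. Modulo $\mathcal A_{j-1}$, an element of $\mathcal A_j$ is a finite sum of forms of order $j$ with factors $v_\alpha$. It suffices to treat one of these.

Tensors of order $j$, with inner product $\lim\ip A{A'}$ and modulo null sequences, form a Hilbert space. For $j=1$, let $\mathcal D$ be the closed span of the sequences of coordinate vectors. For $j\ge2$, let it be the closed span of the products $A'\otimes A''$ of lower-order tensors, over all splittings of the positions, with entries that have a repeated index deleted. A tensor orthogonal to $\mathcal D$ is regular, as one sees by testing it against its largest coordinate or its top singular vectors. Its form is thus a generator.

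It remains to treat the tensors spanning $\mathcal D$. For $j=1$ they give single-site generators. For $j\ge2$, the form of such a tensor differs from a product of two forms of lower order by terms that involve at most $j-1$ sites. This difference has bounded norm, so it lies in $\mathcal A_{j-1}$. Apply the induction hypothesis to the difference and to the two factors, and use the continuity of multiplication.
\end{proof}

\subsection*{Appendix C: Proof of Proposition~\ref{partition}}

The constant $\delta$ is chosen in Step 4. It depends only on $\epsilon,\lambda,\kappa,p$ and the one-site law. Suppose that for some $\eta>0$ no $K$ works. Then there are functions $f=f_n$ for which \eqref{key} fails for every $n$-partition. Fix $\theta>0$ with $(2\lambda e^\lambda+1)\theta<\eta$.

\medskip
\emph{Step 1: a Gaussian model for the noise.} On the part of $f$ of degree above $j$, the operator $T$ has norm at most $\rho^{j+1}$. By Lemma~\ref{dense}, there is therefore a polynomial $\Pi$ in finitely many generators with
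\begin{equation}\label{approx}
\lim\|Tf-T\Pi\|_2\le2\theta .
\end{equation}
Each regular generator is an eigenfunction of $T^*T$. Group these generators by degree and eigenvalue. Different groups are orthogonal. Within each group, orthonormalize with respect to the limiting inner product and discard null sequences, which changes $\Pi$ by $o(1)$ in $L^2$. We may then regard $\Pi$ as a fixed function of
\[
V'=(y_I,G_1,\dots,G_m),
\]
polynomial in the $G_k$. Here $I$ is a set of sites of fixed size, and the $G_k$ are regular polynomials of degrees $j_k$, orthonormal in the limit, with
\[
T^*TG_k=\sigma_k^2G_k,\qquad0\le\sigma_k\le\rho^{j_k}.
\]
Put $V=(x_I,TG_1,\dots,TG_m)$. Each $TG_k$ is a regular polynomial in $x$ of degree $j_k$, or zero. By Lemma~\ref{clt} with $\omega_i=(x_i,y_i)$, the pair $(V,V')$ converges to
\[
\bar V=\big(x_I,(\sigma_kZ_k)_k\big),\qquad\bar V'=\big(y_I,(Z_k')_k\big).
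\]
The $(Z_k,Z'_k)$ are independent pairs of standard Gaussians with correlations $\sigma_k$, independent of $(x_I,y_I)$.

Let $\bar TF=\E[F(\bar V')\mid\bar V]$ and $\bar T^*F=\E[F(\bar V)\mid\bar V']$, defined everywhere by the Gaussian kernels. These operators preserve continuity and polynomial growth. For any continuous $F$ of polynomial growth,
\begin{equation}\label{intertwine}
\|T[F(V')]-(\bar TF)(V)\|_2\to0,\qquad\|T^*[F(V)]-(\bar T^*F)(V')\|_2\to0 .
\end{equation}
To prove the first limit, let $y,\tilde y$ be conditionally independent noisy copies of $x$. The squared norm equals
\[
\E\big[\big(F(V'(y))-\bar TF(V)\big)\big(F(V'(\tilde y))-\bar TF(V)\big)\big].
\]
Apply Lemma~\ref{clt} with $\omega_i=(x_i,y_i,\tilde y_i)$. Since $\E G_k(y)G_l(\tilde y)\to\sigma_k^2\one_{k=l}$, the two limiting copies of $\bar V'$ are conditionally independent given $\bar V$. The expectation thus tends to zero. The second limit follows in the same way from two patterns $x,\tilde x$ that are conditionally independent given $y$, for which $\E\,TG_k(x)\,TG_l(\tilde x)\to\sigma_k^4\one_{k=l}$.

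\medskip
\emph{Step 2: a bounded readout in the model.} Let $(\bar V,\bar V',\xi,\zeta)$ have the limiting law of $(V,V',f(y),Tf(x))$. From now on $F$ denotes the function $F(\bar V')=\E[\xi\mid\bar V']$, which has values in $[0,1]$. For bounded continuous $g$, the second limit in \eqref{intertwine} gives
\[
\E[\zeta g(\bar V)]=\lim\E\big[f\cdot T^*[g(V)]\big]=\E[\xi\,\bar T^*g(\bar V')]=\E[F(\bar V')g(\bar V)].
\]
Hence $\E[\zeta\mid\bar V]=\bar TF$. By \eqref{approx} and the first limit in \eqref{intertwine}, $\zeta$ is within $2\theta$ in $L^2$ of $\bar T\Pi$, which is a function of $\bar V$. Conditional expectation is the best such approximation, so
\begin{equation}\label{close}
\|\zeta-\bar TF\|_2\le2\theta .
\end{equation}

\medskip
\emph{Step 3: conditioning on low degrees.} Let $B$ consist of $x_I$ and the $\sigma_kZ_k$ with $j_k<p$ and $\sigma_k>0$. Call $k$ \emph{high} if $j_k\ge p$. If there is no high index, add a dummy one with $\sigma_k=0$ to the model. The high $Z_k$ are independent of $B$ and have $\sigma_k\le r$. We can therefore factor
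\[
\bar TF(b,\cdot)=U_rF_b,\qquad F_b=(SF)(b,\cdot),\qquad S=\bar T_{\mathrm{low}}\otimes\bigotimes_{k\text{ high}}U_{\sigma_k/r}.
\]
Here $F_b$ is a function of the high $Z_k$ with values in $[0,1]$, and $\bar T_{\mathrm{low}}$ is the action of $\bar T$ on the other variables. Lemma~\ref{borell}(i) gives
\[
\E\log\E[e^{\lambda\bar TF}\mid B]-\kappa\E F=\E\Lambda(F_B)\le\Psi .
\]
By \eqref{close}, replacing $\bar TF$ by $\zeta$ changes the left side by at most $2\lambda e^\lambda\theta$. Next, replace conditioning on $B$ by conditioning on $x_I$ and on a sufficiently fine finite grid for its Gaussian coordinates. By martingale convergence, this changes the left side by at most $\theta$.

The same grid, applied to the polynomials $TG_k$, defines $K$-partitions $\mathcal P$ with $K$ independent of $n$. The cell boundaries have limiting probability zero, and $\lim\E f=\E F$. Therefore
\[
\lim\Big\{\E\log\E[e^{\lambda Tf}\mid\mathcal P]-\kappa\E f\Big\}<\E\Lambda(F_B)+\eta\le\Psi+\eta .
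\]
But \eqref{key} fails for these partitions once $n\ge K$. We must then have
\begin{equation}\label{left}
\lim\Delta(f)\ge\epsilon\qquad\text{and}\qquad\E\Lambda(F_B)>\Psi-\delta .
\end{equation}

\medskip
\emph{Step 4: near equality forces an energy threshold.} Let $\tau\in(0,1)$, and let $\operatorname{dist}$ denote the $L^2$ distance to the indicators of half-spaces. Take $\delta_1$ from Lemma~\ref{borell}(ii) for accuracy $\tau/2$, and put $\delta=\delta_1\tau^2/2$. By \eqref{left} and Markov's inequality, $\E\operatorname{dist}(F_B)^2\le\tau^2$. Since $w(1-w)\le\min(w,1-w)$ on $[0,1]$, it follows that $\E[SF(1-SF)]\le\tau$. Thus
\begin{equation}\label{norms}
\E F-\tau\le\|SF\|_2^2\le\|F\|_2^2\le\E F .
\end{equation}

Let $\mathcal J$ be the set of high indices with $\sigma_k=r$. All of them have $j_k=p$. Let $F_0$ be the conditional expectation of $F$ given the coordinates in $\mathcal J$. On these coordinates $S$ is the identity. Each of its other factors preserves means, and has norm at most
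\[
\rho_*=\max\big(\{\rho\}\cup\{\rho_\alpha/\rho:\rho_\alpha<\rho\}\big)<1
\]
on mean-zero functions. Hence $\|SF\|_2^2\le\|F_0\|_2^2+\rho_*^2\|F-F_0\|_2^2$. With \eqref{norms}, this gives
\[
\|SF-F_0\|_2\le\|F-F_0\|_2\le\tau':=\sqrt{\tau/(1-\rho_*^2)} .
\]
By the triangle inequality, $\operatorname{dist}(F_0)\le\tau+\tau'$. The function $F_0$ depends only on the coordinates in $\mathcal J$. By Fubini's theorem we may fix the other coordinates of a nearby half-space, and obtain a half-space $H$ in the coordinates $\mathcal J$ with $\|F_0-\one_H\|_2\le2\tau+\tau'$.

Since $0\le\xi\le1$, we also have $\|\xi-F\|_2^2\le\E F-\|F\|_2^2\le\tau$. Altogether,
\[
\big\|\xi-\one_H\big((Z'_k)_{k\in\mathcal J}\big)\big\|_2\le\sqrt\tau+2\tau+2\tau'.
\]
The function $\one_H((G_k)_{k\in\mathcal J})$ is a FamE discriminator of order $p$, and the boundary of $H$ has Gaussian measure zero. So $\lim\Delta(f)\le\sqrt\tau+2\tau+2\tau'$. Choose $\tau$, in terms of $\epsilon$ and $\rho_*$ only, to make this less than $\epsilon$. This fixes $\delta$ independently of $\eta$, and contradicts \eqref{left}. \qed

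\section*{References}
\begingroup\small\parindent=0pt\parskip=3pt

Bakry, D. and Ledoux, M. (1996). L\'evy--Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. \emph{Invent. Math.} 123.

Bogacz, R. and Brown, M.W. (2003). Comparison of computational models of familiarity discrimination in the perirhinal cortex. \emph{Hippocampus} 13.

Borell, C. (1985). Geometric bounds on the Ornstein--Uhlenbeck velocity process. \emph{Z. Wahrsch. Verw. Gebiete} 70.

Carter, L., Floyd, R., Gill, J., Markowsky, G. and Wegman, M. (1978). Exact and approximate membership testers. \emph{Proc. STOC}.

Cortes, J.M., Greve, A., Barrett, A.B. and van Rossum, M.C.W. (2007). Dynamics and robustness of familiarity memory. arXiv:0710.1333.

De, A. and Servedio, R.A. (2014). Efficient deterministic approximate counting for low-degree polynomial threshold functions. \emph{Proc. STOC}.

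de Jong, P. (1990). A central limit theorem for generalized multilinear forms. \emph{J. Multivariate Anal.} 34.

Goswami, M., Pagh, R., Silvestri, F. and Sivertsen, J. (2017). Distance sensitive Bloom filters without false negatives. \emph{Proc. SODA}. arXiv:1607.05451.

Greve, A., Sterratt, D.C., Donaldson, D.I., Willshaw, D.J. and van Rossum, M.C.W. (2009). Optimal learning rules for familiarity detection. \emph{Biol. Cybern.} 100.

Gross, L. (1975). Logarithmic Sobolev inequalities. \emph{Amer. J. Math.} 97.

Guo, A. and Li, J. (2026). Hallucination is a consequence of space-optimality: a rate-distortion theorem for membership testing. arXiv:2602.00906.

Hadar, U., Liu, J., Polyanskiy, Y. and Shayevitz, O. (2019). Communication complexity of estimating correlations. \emph{Proc. STOC}.

Harsha, P., Jain, R., McAllester, D. and Radhakrishnan, J. (2010). The communication complexity of correlation. \emph{IEEE Trans. Inform. Theory} 56.

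Herry, R., Malicet, D. and Poly, G. (2024). Limit distributions for polynomials with independent and identically distributed entries. arXiv:2412.06749.

Hopfield, J.J. (1982). Neural networks and physical systems with emergent collective computational abilities. \emph{Proc. Natl. Acad. Sci. USA} 79.

Kirsch, A. and Mitzenmacher, M. (2006). Distance-sensitive Bloom filters. \emph{Proc. ALENEX}.

Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.

Mossel, E. and Neeman, J. (2015). Robust optimality of Gaussian noise stability. \emph{J. Eur. Math. Soc.} 17.

Nualart, D. and Peccati, G. (2005). Central limit theorems for sequences of multiple stochastic integrals. \emph{Ann. Probab.} 33.

O'Donnell, R. (2014). \emph{Analysis of Boolean Functions}. Cambridge University Press.

Sacramento, J. and Wichert, A. (2012). Binary Willshaw learning yields high synaptic capacity for long-term familiarity memory. arXiv:1207.7196.

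Standing, L. (1973). Learning 10,000 pictures. \emph{Q. J. Exp. Psychol.} 25.

Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.} 6.

Tuncel, E. (2009). Capacity/storage tradeoff in high-dimensional identification systems. \emph{IEEE Trans. Inform. Theory} 55.

Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

Yonelinas, A.P. (2002). The nature of recollection and familiarity: a review of 30 years of research. \emph{J. Mem. Lang.} 46.

\endgroup
\end{document}
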